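\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tg}{\tilde g}
\newcommand{\hpi}{\hat\pi}
\newcommand{\bT}{\bar T}
\newcommand{\bz}{\bar z}

\title{A one-step proof of the error bounds for deep inverse Rosenblatt transports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compositions of transport maps can sample concentrated probability densities that a single map fails to resolve. For the deep inverse Rosenblatt transport, Cui and Dolgov (Found Comput Math 22:1863--1922, 2022) bounded the error of the composition by a linear combination of the tensor-train errors of its layers. This paper gives a shorter proof. Each layer is described by one linear operator, which is a multiple of an isometry, and one inequality then carries the error from a layer to the next. The argument uses no Jacobians and covers the single-layer, exact ratio and approximate ratio constructions at once. It also yields a smaller bound, which we show to be optimal, and smaller constants for the Hellinger, total variation and $\chi^2$ errors.
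\end{abstract}

\section{Introduction}

Many problems in Bayesian inference and uncertainty quantification require samples from a density $\pi$ that is known only up to a constant. A transport map supplies them by transforming samples of a simple reference measure. Such a map can be computed from a tensor-train (TT) approximation of $\pi$ \cite{dafs}, but the TT ranks may be large when $\pi$ is concentrated.

The \emph{deep inverse Rosenblatt transport} (DIRT) of Cui and Dolgov \cite{cd} approaches $\pi$ through bridging densities $\pi_0,\pi_1,\ldots$, adding one map for each. Layer $j$ approximates the square root of a density ratio by a TT with error $\epsilon_j$, and the composition has an unnormalised density $\hpi_j$. The ratio is either \emph{exact}, $\pi_j/\hpi_{j-1}$, or \emph{approximate}, $\pi_j/\pi_{j-1}$. In the second case no layer corrects its predecessors, and the main theorem of \cite[Section 4.2.2]{cd} shows how the errors accumulate:
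\begin{equation}\label{eq:cd-approx}
\big\|\sqrt{\pi_k}-\sqrt{\hpi_k}\big\|\le \sqrt{2c_{k,0}}\,\epsilon_0+\sum_{j=1}^k\sqrt{2c_{k,j}\bz_{j-1}}\,\epsilon_j .
\end{equation}
Here $c_{k,j}=\sup\pi_k/\pi_j$, and $\bz_{j-1}$ is the mass of $\hpi_{j-1}$. A companion theorem for the exact ratio states that
\begin{equation}\label{eq:cd-exact}
\big\|\sqrt{\pi_k}-\sqrt{\hpi_k}\big\|\le \sqrt{2\bz_{k-1}}\,\epsilon_k .
\end{equation}

\subsection{Outline and contributions}

Section \ref{sec:background} defines the construction. Section \ref{sec:error} proves \eqref{eq:cd-approx} and \eqref{eq:cd-exact}, with the original constants and without any result of \cite{cd}. The whole proof consists of Lemma \ref{lem} and the inequality \eqref{eq:step}.

The original proof first obtains a single-layer estimate, the Jacobian of a layer, the density of a composition by the chain rule for determinants, and the Jacobian of a composition. It then changes variables in each term of a telescoping sum, and it treats the initial layer and the exact ratio separately. Two observations remove most of this work.

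First, the density of the composition and the isometry property of a layer are two cases of one identity, and that identity is the definition of a pushforward measure. Second, the new layer can be compared directly with the final density $\pi_k$. The three constructions then differ only in where a single recursion starts. This comparison also keeps a sum of squares that the layerwise comparison loses, so the resulting bound is smaller than \eqref{eq:cd-approx}.

Section \ref{sec:div} derives the divergence bounds of \cite{cd} from the distance of a point to a line. Section \ref{sec:opt} shows that the recursion cannot be improved. Neither section is needed for \eqref{eq:cd-approx} and \eqref{eq:cd-exact}.

\subsection{Related work}

The closest work is \cite{cd} itself. The functions $s_j$ used below occur in its telescoping sum, and the pointwise inequality behind \eqref{eq:step} occurs in its single-layer estimate. We know of no other proof of \eqref{eq:cd-approx}. The remaining connections are as follows.

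\begin{itemize}
\item \emph{Invariance under transport.} The invariance of the Hellinger distance is used for the exact ratio in \cite{cds}. Convergence results for layers built from the exact pullback are given in \cite{cdz} and, for $\alpha$-divergences, in \cite{zzcs}. Our operator is an instance of the classical isometric action of a change of variables on square roots of densities.

\item \emph{Accumulation of errors.} Carrying local errors to the final time by exact reweighting is a standard device in sequential Monte Carlo \cite{delmoral}. Zhao and Cui \cite{zc} study the accumulation of squared-TT errors in state-space models.

\item \emph{Normalisation.} Errors of normalised and unnormalised densities are compared in \cite{cd,wz,zzcs}. Our version uses the formula $\sqrt{1-t^2}$ for the distance between pure states with overlap $t$, which is familiar in quantum information \cite{fvdg}. The total variation step is Le Cam's inequality \cite[Lemma 2.3]{tsybakov}, whose short proof we include.
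\end{itemize}

\section{Background}\label{sec:background}

\subsection{Notation}

The parameter space $\cX$ and the reference space $\cU$ are products of $d$ open intervals. They carry positive, integrable product weights $\lambda$ and $\omega$. The reference probability measure $\mu$ has a positive product density $f_U$ on $\cU$. We write $\nu(h)=\int h\,d\nu$. The pushforward under a map $T$ is defined by $(T_\sharp\nu)(h)=\nu(h\circ T)$ for all measurable $h\ge0$.

Layer $0$ is built on $\cX$ and all later layers on $\cU$. We therefore put $(\cU_0,\omega_0)=(\cX,\lambda)$ and $(\cU_j,\omega_j)=(\cU,\omega)$ for $j\ge1$. The norm of $L^2(\cU_j,\omega_j\,du)$ is $\|\cdot\|_j$. Norms and inner products without a subscript are those of $L^2(\cX,\lambda\,dx)$.

The bridging densities $\pi_j\ge0$ have masses $z_j=\int\pi_j\lambda\,dx\in(0,\infty)$, and $\nu_j$ is the measure with density $\pi_j\lambda/z_j$. As in \cite{cd}, their ratios are bounded.

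\begin{assumption}\label{ass}
For all $i<j$, the function $\pi_j$ is at most a constant multiple of $\pi_i$.
\end{assumption}

For $i<j$, let $r_{j,i}=\pi_j/\pi_i$, with $0/0=0$. Let $r_{j,j}=1$ and $c_{j,i}=\sup r_{j,i}$. Then
\begin{equation}\label{eq:ratios}
r_{k,j}\,\pi_j=\pi_k\quad\text{and}\quad r_{k,j}\,r_{j,i}=r_{k,i}\qquad\text{for } i\le j\le k .
\end{equation}

\subsection{Deep inverse Rosenblatt transport}

Layer $j$ is specified by a square-integrable TT $\tg_j$ on $\cU_j$ and a constant $\gamma_j>0$. Put
\[
\hat z_j=\int_{\cU_j}(\gamma_j+\tg_j^2)\,\omega_j\,du,\qquad \bz_j=\hat z_0\cdots\hat z_j,\qquad \bz_{-1}=1 .
\]
The successive conditional distribution functions of a positive density define a bijection onto the unit cube that sends this density to the uniform one \cite{rosenblatt}. Composing this map for $f_U$ with the inverse of this map for $(\gamma_j+\tg_j^2)\omega_j/\hat z_j$ gives the layer map $S_j:\cU\to\cU_j$. We use only its defining property: $S_j$ is a measurable bijection with measurable inverse, and
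\begin{equation}\label{eq:layer}
(S_j)_\sharp\mu\ \text{ has the density }\ (\gamma_j+\tg_j^2)\,\omega_j/\hat z_j .
\end{equation}
The DIRT is $\bT_j=S_0\circ\cdots\circ S_j$. Define positive functions on $\cX$ by
\begin{equation}\label{eq:pihat}
\hpi_0=\gamma_0+\tg_0^2,\qquad
\hpi_j=\hpi_{j-1}\cdot\Big(\frac{(\gamma_j+\tg_j^2)\,\omega}{f_U}\Big)\circ\bT_{j-1}^{-1}.
\end{equation}

At layer $0$, the TT approximates $q_0=\sqrt{\pi_0}$. At layer $j\ge1$, it approximates one of
\begin{equation}\label{eq:targets}
q_j=\Big[\Big(\frac{\pi_j}{\hpi_{j-1}}\circ\bT_{j-1}\Big)\frac{f_U}{\omega}\Big]^{1/2},
\qquad
\tilde q_j=\Big[\big(r_{j,j-1}\circ\bT_{j-1}\big)\frac{f_U}{\omega}\Big]^{1/2}.
\end{equation}
We denote the chosen target by $p_j$. The layer is \emph{exact} if its target is $q_j$ and \emph{approximate} if its target is $\tilde q_j$. In particular, layer $0$ is exact.

\section{Error analysis}\label{sec:error}

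\subsection{Layer operators}

For a function $v$ on $\cU_j$, define the function $W_jv$ on $\cX$ by
\[
W_0v=v,\qquad W_jv=\sqrt{\hpi_{j-1}}\cdot\big(v\sqrt{\omega/f_U}\,\big)\circ\bT_{j-1}^{-1}\quad (j\ge1).
\]
The operator $W_j$ is linear. Regarding $\sqrt{\gamma_j}$ as a constant function, we can rewrite the definitions \eqref{eq:pihat} and \eqref{eq:targets} as
\begin{equation}\label{eq:W}
\hpi_j=(W_j\tg_j)^2+(W_j\sqrt{\gamma_j})^2,\qquad
W_jq_j=\sqrt{\pi_j},\qquad
W_j\tilde q_j=\sqrt{r_{j,j-1}\hpi_{j-1}} .
\end{equation}

\begin{lemma}\label{lem}
For every $j\ge0$, we have $\|W_jv\|=\sqrt{\bz_{j-1}}\,\|v\|_j$ for all $v$, and $(\bT_j)_\sharp\mu$ has the density $\hpi_j\lambda/\bz_j$.
\end{lemma}

\begin{proof}
For $j=0$, both claims hold by definition. If the second claim holds for $j-1$, then the definition of the pushforward gives, for every measurable $h\ge0$,
\[
\int_\cX h\,(W_jv)^2\,\lambda\,dx=\bz_{j-1}\int_\cU (h\circ\bT_{j-1})\,v^2\,\omega\,du .
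\]
The choice $h=1$ gives the first claim for $j$. The choice $v^2=\gamma_j+\tg_j^2$ gives the second: the left side becomes $\int h\,\hpi_j\lambda\,dx$, and by \eqref{eq:layer} the right side becomes $\bz_j\,\mu(h\circ\bT_{j-1}\circ S_j)=\bz_j\,\mu(h\circ\bT_j)$.
\end{proof}

\subsection{DIRT error}

\begin{theorem}\label{thm}
Fix $k\ge0$, and let $m$ be the last exact layer among $0,\ldots,k$. Suppose that
\begin{equation}\label{eq:hyp}
\|\tg_j-p_j\|_j\le\epsilon_j\quad\text{and}\quad\|\sqrt{\gamma_j}\|_j\le\epsilon_j\qquad\text{for } m\le j\le k .
\end{equation}
Put $a_j=\sqrt{c_{k,j}\bz_{j-1}}\,\epsilon_j$, and define $B_{m-1}=0$ and $B_j=\sqrt{(B_{j-1}+a_j)^2+a_j^2}$. Then
\[
\big\|\sqrt{\pi_k}-\sqrt{\hpi_k}\big\|\;\le\;B_k\;\le\;\sum_{j=m}^k\sqrt{2c_{k,j}\bz_{j-1}}\,\epsilon_j .
\]
\end{theorem}

\begin{proof}
Let $s_{m-1}=\sqrt{\pi_k}$, and for $m\le j\le k$ let $s_j=\sqrt{r_{k,j}\hpi_j}$ and $V_j=\sqrt{r_{k,j}}\,W_j$. Write $E_j=\|\sqrt{\pi_k}-s_j\|$, so that $E_{m-1}=0$ and $E_k$ is the error to be bounded. By \eqref{eq:ratios}, \eqref{eq:W} and Lemma \ref{lem},
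\[
s_j^2=(V_j\tg_j)^2+(V_j\sqrt{\gamma_j})^2,\qquad
s_{j-1}=V_jp_j,\qquad
\|V_jv\|\le\sqrt{c_{k,j}\bz_{j-1}}\,\|v\|_j .
\]
At each point of $\cX$, the numbers $\sqrt{\pi_k}$ and $s_j$ are the lengths of the plane vectors $(\sqrt{\pi_k},0)$ and $(V_j\tg_j,V_j\sqrt{\gamma_j})$. They differ by at most the distance between these vectors. Squaring and integrating gives
\begin{equation}\label{eq:step}
E_j^2\;\le\;\big\|\sqrt{\pi_k}-s_{j-1}+V_j(p_j-\tg_j)\big\|^2+\big\|V_j\sqrt{\gamma_j}\big\|^2\;\le\;(E_{j-1}+a_j)^2+a_j^2 .
\end{equation}
Hence $E_j\le B_j$ by induction. Expanding the squares shows that $B_j\le B_{j-1}+\sqrt2\,a_j$, which gives the second inequality.
\end{proof}

\begin{remark}
The hypotheses of \cite{cd} are $\|\sqrt{\gamma_j}\|_j\le\|\tg_j-p_j\|_j\le\epsilon_j$, and they imply \eqref{eq:hyp}. The case $m=0$ of Theorem \ref{thm} is \eqref{eq:cd-approx}. The case $m=k$ is \eqref{eq:cd-exact}, because $c_{k,k}=1$, and this case does not use Assumption \ref{ass}. The case $m=k=0$ is the single-layer bound $\|\sqrt{\pi_0}-\sqrt{\hpi_0}\|\le\sqrt2\,\epsilon_0$. The other values of $m$ cover all mixtures of exact and approximate layers.
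\end{remark}

\subsection{Statistical divergences}\label{sec:div}

For probability densities $\varphi$ and $\psi$, we use the conventions
\[
D_{\rm H}^2=\tfrac12\int(\sqrt\varphi-\sqrt\psi)^2dx,\qquad
D_{\rm TV}=\tfrac12\int|\varphi-\psi|\,dx,\qquad
D_{\chi^2}=\int\frac{\varphi^2}{\psi}\,dx-1 .
\]

\begin{corollary}\label{cor}
Let $\hat\nu_k=(\bT_k)_\sharp\mu$ and $w=\pi_k/\hpi_k$. If $\|\sqrt{\pi_k}-\sqrt{\hpi_k}\|\le e_k$, then
\begin{gather*}
D_{\rm H}(\nu_k\|\hat\nu_k)\le\frac{e_k}{\sqrt{z_k}},\qquad
D_{\rm TV}(\nu_k\|\hat\nu_k)\le\frac{e_k}{\sqrt{z_k}},\\
D_{\chi^2}(\nu_k\|\hat\nu_k)\le\Big(\nu_k(w^2)^{1/2}+\hat\nu_k(w^2)^{1/2}\Big)\frac{\sqrt2\,\bz_k}{z_k\sqrt{z_k}}\,e_k .
\end{gather*}
\end{corollary}

\begin{proof}
By Lemma \ref{lem}, the two measures have densities $\alpha^2\lambda$ and $\beta^2\lambda$, where $\alpha=\sqrt{\pi_k/z_k}$ and $\beta=\sqrt{\hpi_k/\bz_k}$ are unit vectors. Let $t=\langle\alpha,\beta\rangle\in[0,1]$. The line spanned by $\beta$ lies at distance $\sqrt{1-t^2}$ from $\alpha$ and contains $\sqrt{\hpi_k/z_k}$. Thus $\sqrt{1-t^2}\le e_k/\sqrt{z_k}$.

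With $\rho=\alpha^2/\beta^2=\bz_kw/z_k$, the three bounds now follow from
\begin{align*}
D_{\rm H}&=\sqrt{1-t}\le\sqrt{1-t^2},\\
D_{\rm TV}&=\tfrac12\big\langle\alpha+\beta,|\alpha-\beta|\big\rangle\le\tfrac12\sqrt{(2+2t)(2-2t)}=\sqrt{1-t^2},\\
D_{\chi^2}&=\big\langle\rho\alpha+\rho\beta,\alpha-\beta\big\rangle\le\big(\|\rho\alpha\|+\|\rho\beta\|\big)\sqrt2\,D_{\rm H},
\end{align*}
where the last two lines use the Cauchy--Schwarz inequality. The last line assumes that both moments of $w$ are finite; otherwise there is nothing to prove.
\end{proof}

\begin{remark}
The corresponding bounds in \cite{cd} are larger by the factors $\sqrt2$, $2$ and $\sqrt2$, respectively. If $\pi_0$ and $f_U/\omega$ are bounded, then $\pi_k$ is bounded by Assumption \ref{ass} and $\inf\hpi_k>0$ by \eqref{eq:pihat}. In that case $w$ is bounded and both moments are finite.
\end{remark}

\subsection{Optimality}\label{sec:opt}

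The bound $B_k$ is strictly smaller than \eqref{eq:cd-approx} whenever $k\ge1$. For example, take $m=0$ and $n=k+1$ layers with $a_j=a$. Since $B_{j-1}+a\ge(j+1)a$, we have $B_j\le B_{j-1}+a+a/(2j+2)$, and so
\[
B_k\le\big(n+\tfrac12+\tfrac12\ln n\big)\,a .
\]
The bound \eqref{eq:cd-approx} equals $\sqrt2\,na$. No smaller function of $a_0,\ldots,a_k$ than $B_k$ is a valid bound, even for a normalised target and small errors.

\begin{proposition}\label{prop}
Let $a_0,\ldots,a_k>0$. There are one-dimensional DIRTs with $m=0$, $z_k=1$ and these values of $a_j$, satisfying \eqref{eq:hyp} with equality, for which $\|\sqrt{\pi_k}-\sqrt{\hpi_k}\|$ is arbitrarily close to $B_k$.
\end{proposition}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Conclusion}

The error theorems for DIRT follow from one identity for pushforward measures and one use of the triangle inequality in the plane at each layer. The resulting recursion is optimal in terms of the weighted layer errors $a_j$. The proof uses neither the TT format nor the triangular structure of the maps. It therefore applies to any approximation class for which maps satisfying \eqref{eq:layer} are available, including the polynomial classes of \cite{cdz,wz}.

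\appendix
\section{Proof of Proposition \ref{prop}}\label{app}

Let $\sigma\ge1$, $\cX=\cU=(-\sigma,\sigma)$ and $\lambda=\omega=1$. Let $f$ be the standard normal density conditioned on this interval, and take $f_U=\pi_0=\cdots=\pi_k=f$, with all layers $j\ge1$ approximate. In the notation of the proof of Theorem \ref{thm}, we have $c_{k,j}=1$, $V_j=W_j$, $p_j=\sqrt f$ and $s_{-1}=\sqrt f$.

We build the layers inductively so that $s_j\ge\sqrt f$. Given $s_{j-1}\ge\sqrt f$, write $s_{j-1}-\sqrt f=E_{j-1}\xi$ with $\xi\ge0$ and $\|\xi\|=1$, taking $\xi=\sqrt f$ when $j=0$. The operator $W_j$ is invertible, and in one dimension any function is a TT with a single core. We may therefore set
\[
\tg_j=W_j^{-1}(s_{j-1}+a_j\xi),\qquad \epsilon_j=a_j/\sqrt{\bz_{j-1}},\qquad \gamma_j=\epsilon_j^2/(2\sigma).
\]
Since $s_{j-1}=W_j\sqrt f$, Lemma \ref{lem} shows that \eqref{eq:hyp} holds with equality. Moreover,
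\[
W_j\tg_j-\sqrt f=(E_{j-1}+a_j)\,\xi\ge0,\qquad 0\le s_j-W_j\tg_j\le W_j\sqrt{\gamma_j}.
\]
In particular $s_j\ge\sqrt f$, so the construction continues.

Now expand the squares, using $\|s_j\|^2=\|W_j\tg_j\|^2+a_j^2$. Then apply $\sqrt f\le s_{j-1}=W_j\sqrt f$ and the polarised form of Lemma \ref{lem}:
\begin{align*}
0\le(E_{j-1}+a_j)^2+a_j^2-E_j^2
&=2\big\langle\sqrt f,\;s_j-W_j\tg_j\big\rangle\\
&\le2\big\langle W_j\sqrt f,\;W_j\sqrt{\gamma_j}\big\rangle
=\frac{2a_j\sqrt{\bz_{j-1}}}{\sqrt{2\sigma}}\int_{-\sigma}^{\sigma}\sqrt f\,dx .
\end{align*}
As $\sigma\to\infty$, the last integral stays bounded, and $\sqrt{\bz_{j-1}}=\|s_{j-1}\|\le1+B_{j-1}$. The right side thus tends to zero, and induction on $j$ gives $E_j\to B_j$. \qed

\end{document}
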